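\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\nab}{\nabla^{\mathfrak{g}}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}

\title{Momentum Conditions for Global Optimality\\ in Variational Obstacle Avoidance Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the optimality of a Riemannian cubic on a compact Lie group can be read off from its conserved momentum $\mu$. For a bi-invariant metric, we prove that all cubics with momentum $\mu$ are global minimizers on $[0,T]$ if and only if the geodesic $\Exp(s\mu)$ minimizes length up to $s=T^3/12$. Biconjugate points require $T^3|\ad_\mu|_{\op}\ge 24\pi$, and this is sharp. For every other left-invariant metric, no value of the momentum guarantees global optimality for any positive time. We then allow obstacles and left-invariant metrics, and give sufficient conditions for local and global optimality in terms of one scalar second-order equation.
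\end{abstract}

\section{Introduction}

Many planning tasks, such as reorienting a satellite, ask for a motion on a Lie group with prescribed initial and final positions and velocities. A standard way to select one is to minimize the total squared covariant acceleration. The critical points of this problem are the \textit{Riemannian cubics} \citep{NHP,CSL}. When some configurations must be avoided, one adds an artificial potential to the action, and the critical points are called \textit{modified Riemannian cubics} \citep{BCC17,BCC21}. In practice these curves are found by solving a boundary value problem, which leaves open whether the solution obtained is a minimizer.

The local theory is well developed. Bi-Jacobi fields and biconjugate points were studied by \citet{CSC01}, and existence of minimizers by \citet{GGP}. \citet{NR} computed bi-Jacobi fields along geodesics of $\SO(3)$, and \citet{CSC22} proved existence and local uniqueness for boundary data close to those of a geodesic. \citet{Goodman} extended the theory of biconjugate points to obstacle avoidance, and showed that a modified cubic minimizes on sufficiently short subintervals, without an estimate of their length. On Lie groups, \citet{GCnec} reduced the necessary conditions by symmetry, and \citet{GCsuff} reduced the sufficient conditions to the invertibility of a $2n\times 2n$ matrix $A(t)$, where $n$ is the dimension of the group. They point out that the second reduction, unlike the first, leaves the order of the equations unchanged. Thus $A(t)$ is built from $2n$ solutions of a fourth-order system, and it certifies only local optimality. Less is known about global optimality. The closest results that we know are those of \citet{Chirikjian}, who treats geodesics of $\SO(3)$ by writing a competitor as the product of the candidate and a loop, and of \citet{KTD}, who obtain a certificate from an exact cost identity for minimum-acceleration collision avoidance in Euclidean space. Both devices have counterparts below.

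Symmetry also provides a \textit{momentum} $\mu$, which is conserved in the absence of obstacles \citep{NHP,GHMRV}. In this paper we ask: \textit{can the momentum alone guarantee that a cubic is optimal, and for how long?} We answer this for every left-invariant metric on a compact connected Lie group. If the metric is bi-invariant, the guaranteed time is exactly $(12\,s_{\mathrm{cut}}(\mu))^{1/3}$, where $s_{\mathrm{cut}}(\mu)$ is the cut time of the geodesic with initial velocity $\mu$ (Theorem \ref{thm:main}). Otherwise it is zero (Theorem \ref{thm:converse}). For example, a cubic in bi-invariant $\SO(3)$ with angular velocity $\xi$ is a global minimizer on $[0,T]$ whenever
\[
T^3|\ddot\xi(0)|\le 12\pi ,
\]
however large its velocity and acceleration are and however many turns it makes. We then include the potential. Under an explicit inequality, which always holds for bi-invariant metrics, one scalar second-order equation gives sufficient conditions for $\det A(t)\ne0$ (Theorem \ref{thm:local}) and for global optimality (Theorem \ref{thm:global}). The former yields the sharp lower bound on the first biconjugate time in terms of $\mu$. Finally, we apply the global condition to a rigid body avoiding point obstacles.

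\section{Background on modified Riemannian cubics}

Throughout, $G$ is a compact connected Lie group of dimension $n$, with identity $e$, Lie algebra $\g$ and Lie exponential $\Exp$. It carries a left-invariant metric $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$, covariant derivative $D_t$ and curvature $R$. We also fix a bi-invariant metric $(\cdot,\cdot)$, with norm $|\cdot|$ and distance $d$. \textit{When $\langle\cdot,\cdot\rangle$ is bi-invariant, we take the two metrics to be equal.} Operator norms are denoted by $|\cdot|_{\op}$, and on $\g$ they refer to $|\cdot|$. The geodesics of $(\cdot,\cdot)$ issuing from $e$ are the curves $\gamma_\mu(s)=\Exp(s\mu)$, $\mu\in\g$.

\subsection{Admissible curves and biconjugate points}

For a curve $g:[0,T]\to G$ of class $H^2$, let $\Omega_g$ be the set of $H^2$ curves having the same positions and velocities as $g$ at $t=0$ and $t=T$. Given a smooth potential $V:G\to\R$, consider
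\[
J[g]=\int_0^T\Big(\frac12\|D_t\dot g\|^2+V(g)\Big)dt .
\]
We call $g$ a \textit{global minimizer} if $J[g]\le J[h]$ for all $h\in\Omega_g$. The critical points of $J$ are the smooth solutions of
\begin{equation}\label{eq:EL}
D_t^3\dot g+R(D_t\dot g,\dot g)\dot g+\grad V(g)=0
\end{equation}
\citep{BCC17}. These are the modified cubics, or simply cubics if $V\equiv0$.

The \textit{index form} $I$ of a modified cubic is the Hessian of $J$ on $T_g\Omega_g$, and the \textit{bi-Jacobi fields} are the solutions of the linearization of \eqref{eq:EL}. Two times $t_1<t_2$ are \textit{biconjugate} if some non-zero bi-Jacobi field $X$ satisfies $X=D_tX=0$ at both. In that case, extending $X|_{[t_1,t_2]}$ by zero and integrating by parts gives a non-zero field with $I(X,X)=0$ \citep{Goodman}. Hence a positive definite index form excludes biconjugate points in $[0,T]$. The rows of the matrix $A(t)$ of \citet{GCsuff} are the components of $(g^{-1}X,g^{-1}D_tX)(t)$, as $X$ runs through a basis of the bi-Jacobi fields with $X(0)=D_tX(0)=0$. So, for $t>0$, $\det A(t)=0$ exactly when $0$ and $t$ are biconjugate.

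\subsection{Momentum on Lie groups}

The Levi-Civita connection, applied to left-invariant fields, defines a bilinear map $\nab:\g\times\g\to\g$. Each operator $\nab_\eta$ is skew-symmetric for $\langle\cdot,\cdot\rangle$, and $\nab_\eta\zeta-\nab_\zeta\eta=[\eta,\zeta]$. Along a curve with $\xi=g^{-1}\dot g$ one has $D_t(g\eta)=g(\dot\eta+\nab_\xi\eta)$ \citep{GCnec}. We write
\[
\xi^{(1)}=g^{-1}D_t\dot g=\dot\xi+\nab_\xi\xi,\qquad
\xi^{(2)}=g^{-1}D_t^2\dot g=\dot\xi^{(1)}+\nab_\xi\xi^{(1)} .
\]
A bi-invariant metric has $\nab_\eta=\frac12\ad_\eta$. Conversely, if $\nab_\eta\eta=0$ for all $\eta$, then polarization gives $\nab_\eta=\frac12\ad_\eta$, so every $\ad_\eta$ is skew-symmetric and the metric is bi-invariant.

\begin{definition}
The \textit{momentum} of a smooth curve $g$ is the curve $\mu$ in $\g$ defined by
\begin{equation}\label{eq:mu}
(\mu,\Ad_g\eta)=\langle\xi^{(1)},\nab_\eta\xi\rangle-\langle\xi^{(2)},\eta\rangle\qquad\text{for all }\eta\in\g .
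\end{equation}
\end{definition}

This is the Noether momentum of left translations. For a bi-invariant metric it equals $-\Ad_g\ddot\xi$. Since \eqref{eq:mu} can be solved for $\xi^{(2)}$, the initial values of $g,\xi,\xi^{(1)},\mu$ may be prescribed freely, and they determine a modified cubic which depends smoothly on them.

To compare $g$ with a curve $h\in\Omega_g$, we will always use the notation
\begin{equation}\label{eq:notation}
k=hg^{-1},\qquad w=k^{-1}\dot k,\qquad y=\Ad_{g^{-1}}w,\qquad v=h^{-1}D_t\dot h-\xi^{(1)} .
\end{equation}
Then $k$ is a loop at $e$ and $h^{-1}\dot h=\xi+y$. In particular $y$ is of class $H^1$, it vanishes at $0$ and $T$, and
\begin{equation}\label{eq:v}
v=\dot y+\nab_\xi y+\nab_y\xi+\nab_yy .
\end{equation}

\begin{lemma}\label{lem:expansion}
Let $g$ be $C^2$ and piecewise smooth. For every $h\in\Omega_g$,
\begin{equation}\label{eq:expansion}
J[h]-J[g]=\int_0^T\Big(\frac12\|v\|^2+\langle\xi^{(1)},\nab_yy\rangle+(\mu,w)+V(h)-V(g)\Big)dt .
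\end{equation}
If $g$ is a modified cubic, then
\begin{equation}\label{eq:mudot}
(\dot\mu,\zeta)=dV(\zeta g)\qquad\text{for all }\zeta\in\g .
\end{equation}
In particular, the momentum of a cubic is constant.
\end{lemma}

\begin{proof}
The difference of the acceleration terms is $\frac12\|v\|^2+\langle\xi^{(1)},v\rangle$. By \eqref{eq:mu}, \eqref{eq:v} and the skew-symmetry of $\nab_\xi$,
\[
\langle\xi^{(1)},v\rangle=\frac{d}{dt}\langle\xi^{(1)},y\rangle+(\mu,w)+\langle\xi^{(1)},\nab_yy\rangle ,
\]
and \eqref{eq:expansion} follows. Now take $h=\Exp(\tau\zeta(t))g$, with $\zeta$ smooth and compactly supported in $(0,T)$. Then $y,v=O(\tau)$ and $w=\tau\dot\zeta+O(\tau^2)$. The first variation is therefore $\int_0^T((\mu,\dot\zeta)+dV(\zeta g))\,dt$, which gives \eqref{eq:mudot}.
\end{proof}

\section{Global optimality from the momentum}

Formula \eqref{eq:expansion} contains second derivatives of the loop $k$. We will confine them to a square by means of the weight
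\[
p(t)=\frac12\,t(T-t),\qquad \ddot p=-1,\qquad \int_0^Tp\,dt=\int_0^T\dot p^2dt=\frac{T^3}{12}.
\]
The computation is a covariant version of the proof of the classical inequality $\int\dot y^2\ge\int y^2/p$ \citep[Chapter VII]{HLP}. Along $g$, define the quadratic forms
\begin{equation}\label{eq:B}
B_t(\eta)=\|\eta\|^2+2\big\langle p\,\xi^{(1)}-\dot p\,\xi,\ \nab_\eta\eta\big\rangle,\qquad \eta\in\g .
\end{equation}

\begin{proposition}\label{prop:identity}
Let $g$ be $C^2$ and piecewise smooth. For every $h\in\Omega_g$,
\begin{equation}\label{eq:identity}
J[h]-J[g]=\frac12\int_0^T\Big\|v-\frac{\dot p}{p}\,y\Big\|^2dt+\int_0^T\Big(\frac{B_t(y)}{2p}+(\mu,w)+V(h)-V(g)\Big)dt .
\end{equation}
\end{proposition}

\begin{proof}
From \eqref{eq:v} and skew-symmetry, $\langle v,y\rangle=\frac12\frac{d}{dt}\|y\|^2-\langle\xi,\nab_yy\rangle$. The function $a=\dot p/p$ satisfies $\dot a+a^2=-1/p$. Hence, almost everywhere on $(0,T)$,
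\begin{align*}
\|v\|^2&=\|v-ay\|^2+2a\langle v,y\rangle-a^2\|y\|^2\\
&=\|v-ay\|^2+\frac{d}{dt}\big(a\|y\|^2\big)+\frac{\|y\|^2}{p}-2a\langle\xi,\nab_yy\rangle .
\end{align*}
We have $\|y(t)\|^2\le t\int_0^t\|\dot y\|^2=o(t)$ as $t\to0$, and similarly at $T$. So $\|y\|^2/p$ is bounded and $a\|y\|^2$ tends to zero at both ends. Integrate over $[\delta,T-\delta]$, let $\delta\to0$, and substitute the result in \eqref{eq:expansion}.
\end{proof}

\subsection{Bi-invariant metrics}

For a bi-invariant metric, $B_t(y)=|y|^2=|w|^2$. If also $V\equiv0$, the second integral in \eqref{eq:identity} depends on the cubic only through the constant $\mu$. We compare all cubics having this momentum with
\[
g_\mu(t)=\gamma_\mu(s(t)),\qquad s(t)=\int_0^tp .
\]
This is the familiar rest-to-rest reparametrization of a geodesic \citep[see][]{ZKC}. It has $\xi=p\mu$, so it solves \eqref{eq:EL} with $V\equiv0$ and has momentum $\mu$.

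\begin{theorem}\label{thm:main}
Suppose that the metric is bi-invariant and $V\equiv0$, and let $L=T^3/12$. Every cubic $g:[0,T]\to G$ with momentum $\mu$ satisfies
\begin{equation}\label{eq:gap}
J[g]-\inf_{\Omega_g}J\ \le\ \frac{|L\mu|^2-d(e,\Exp(L\mu))^2}{2L},
\end{equation}
and equality holds for $g=g_\mu$. Consequently, all cubics on $[0,T]$ with momentum $\mu$ are global minimizers if and only if $\gamma_\mu|_{[0,L]}$ minimizes length. If $\gamma_\mu|_{[0,L]}$ is the only minimizing geodesic between its endpoints, then each such cubic $g$ is the only global minimizer in $\Omega_g$.
\end{theorem}

\begin{proof}
Let $h\in\Omega_g$ and put $c=k\,g_\mu$. This curve joins $e$ to $\Exp(L\mu)$. Since $\Ad_{g_\mu}\mu=\mu$, we have $c^{-1}\dot c=\Ad_{g_\mu^{-1}}(w+p\mu)$, and so
\[
\frac{|w|^2}{2p}+(\mu,w)=\frac{|\dot c|^2}{2p}-\frac{p|\mu|^2}{2}.
\]
Proposition \ref{prop:identity} and the Cauchy--Schwarz inequality give
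\begin{equation}\label{eq:length}
J[h]-J[g]\ \ge\ \frac12\int_0^T\frac{|\dot c|^2}{p}\,dt-\frac{L|\mu|^2}{2}\ \ge\ \frac{\mathrm{length}(c)^2-|L\mu|^2}{2L}.
\end{equation}
This proves \eqref{eq:gap}. Next, choose $\nu\in\g$ with $\Exp(L\nu)=\Exp(L\mu)$ and $|L\nu|=d(e,\Exp(L\mu))$. Then $g_\nu\in\Omega_{g_\mu}$, and $J[g_\mu]-J[g_\nu]=\frac L2(|\mu|^2-|\nu|^2)$ is the right-hand side of \eqref{eq:gap}. This proves the equality and the stated equivalence.

Finally, suppose that $\gamma_\mu|_{[0,L]}$ is the only minimizing geodesic and that $J[h]=J[g]$. Then both inequalities in \eqref{eq:length} are equalities. So $c$ has minimal length and $|\dot c|=p|\mu|$. It follows that $c=g_\mu$, that is, $k\equiv e$ and $h=g$.
\end{proof}

On $\SO(3)$, with the metric for which $d$ is the rotation angle, $\gamma_\mu|_{[0,L]}$ minimizes if and only if $|L\mu|\le\pi$. As $|\mu|=|\ddot\xi|$, this is the condition given in the Introduction. The argument also applies to interpolating splines.

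\begin{corollary}\label{cor:spline}
Suppose that the metric is bi-invariant and $V\equiv0$. Let $0=t_0<\dots<t_N=T$, and let $g$ be a $C^2$ curve which is a cubic with momentum $\mu_i$ on $[t_{i-1},t_i]$. Set $L_i=\int_{t_{i-1}}^{t_i}p\,dt\le\frac18T^2(t_i-t_{i-1})$. If every $\gamma_{\mu_i}|_{[0,L_i]}$ minimizes length, then $g$ minimizes $J$ among all $h\in\Omega_g$ with $h(t_i)=g(t_i)$ for all $i$.
\end{corollary}

\begin{proof}
Here $k(t_i)=e$ for all $i$. On $[t_{i-1},t_i]$, apply the computation leading to \eqref{eq:length} to the curve $c(t)=k(t)\gamma_{\mu_i}(s(t)-s(t_{i-1}))$. It shows that this interval contributes a non-negative amount to the second integral in \eqref{eq:identity}.
\end{proof}

\begin{remark}
Inversion is an isometry of a bi-invariant metric, and the cubic $g^{-1}$ has momentum $\ddot\xi+[\xi,\dot\xi]$. This is the constant of the Lie quadratic $\xi$ in the sense of \citet{Noakes03}, and it may replace $\mu$ in \eqref{eq:gap}. Moreover, a cubic of a totally geodesic submanifold of $G$ is a cubic of $G$. So the sufficient condition of Theorem \ref{thm:main} applies to $S^2\subset\mathrm{SU}(2)$, and to the complex Grassmannians, which are the components of the fixed set of inversion in $\U(N)$.
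\end{remark}

\subsection{Other left-invariant metrics}

Without bi-invariance, the forms $B_t$ depend on the velocity and acceleration of $g$. We now show that no argument can remove this dependence.

\begin{theorem}\label{thm:converse}
Suppose that the metric is not bi-invariant and $V\equiv0$. For every $\mu\in\g$, there are cubics with momentum $\mu$, defined on arbitrarily short intervals, which are not global minimizers.
\end{theorem}

\begin{proof}
We first construct a competitor for an arbitrary curve $g$ on $[0,t]$. Let $r=\|\xi\|$, let $0<\delta<t$, and let $\Delta$ be the diameter of $(G,\langle\cdot,\cdot\rangle)$. On $[0,\delta/2]$, start from $(g(0),\dot g(0))$ and brake uniformly to rest along a geodesic. On $[\delta,t]$, accelerate uniformly from rest along a geodesic, so as to arrive at $(g(t),\dot g(t))$. On $[\delta/2,\delta]$, join the two rest points by the rest-to-rest cubic reparametrization of a minimizing geodesic. The integrals of the squared acceleration over these pieces are $2r(0)^2/\delta$, $r(t)^2/(t-\delta)$, and at most $96\Delta^2/\delta^3$. Thus, if $g$ is a global minimizer on $[0,t]$, then
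\begin{equation}\label{eq:necessary}
\int_0^t\|\xi^{(1)}\|^2\le K+\frac{r(t)^2}{t-\delta},\qquad K=\frac{2r(0)^2}{\delta}+\frac{96\Delta^2}{\delta^3}.
\end{equation}

Since the metric is not bi-invariant, there is $\eta\in\g$ with $\nab_\eta\eta\neq0$. Let $g:[0,T^*)\to G$ be the maximal cubic with momentum zero and
\begin{equation}\label{eq:initial}
g(0)=e,\qquad \xi(0)=\eta,\qquad \xi^{(1)}(0)=\nab_\eta\eta .
\end{equation}
Pairing \eqref{eq:EL} with $\dot g$ gives the well-known first integral $\mathcal H=\frac12\|\xi^{(1)}\|^2-\langle\xi^{(2)},\xi\rangle$. As the momentum vanishes, \eqref{eq:mu} gives $\langle\xi^{(2)},\xi\rangle=\langle\xi^{(1)},\nab_\xi\xi\rangle$, and therefore
\[
\mathcal H=-\tfrac12\|\nab_\eta\eta\|^2<0 .
\]
In particular $\xi$ never vanishes. From $r\dot r=\langle\xi^{(1)},\xi\rangle$ we obtain $\dot r(0)=0$, $|\dot r|\le\|\xi^{(1)}\|$, and
\begin{equation}\label{eq:speed}
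\frac{d}{dt}(r\dot r)=\frac32\|\xi^{(1)}\|^2+|\mathcal H| .
\end{equation}
Hence $r\ddot r>\frac12\dot r^2$, which says that $\sqrt r$ is strictly convex.

Fix $\delta>0$ with $2\delta<T^*$, and suppose that \eqref{eq:necessary} holds for all $t\in(\delta,T^*)$. Integrating \eqref{eq:speed} and using \eqref{eq:necessary}, we find
\[
\frac{d}{dt}\,r^2\le 3K+2|\mathcal H|t+\frac{3r^2}{t-\delta},
\qquad\text{that is,}\qquad
\frac{d}{dt}\,\frac{r^2}{(t-\delta)^3}\le\frac{3K+2|\mathcal H|t}{(t-\delta)^3}.
\]
The last function is integrable on $[2\delta,\infty)$, so $r^2\le Ct^3$ on $[2\delta,T^*)$ for some constant $C$.

If $T^*<\infty$, then $\xi$ is bounded. By \eqref{eq:mu}, $\xi^{(2)}$ is a bilinear function of $\xi$ and $\xi^{(1)}$, so $\xi^{(1)}$ solves a linear equation with bounded coefficients. Then $\xi^{(1)}$ and $\xi^{(2)}$ are bounded too, which contradicts the maximality of $T^*$. If $T^*=\infty$, then strict convexity and $\dot r(0)=0$ force $\sqrt r$ to grow at least linearly. So $r^2$ grows at least like $t^4$, which contradicts $r^2\le Ct^3$. We conclude that \eqref{eq:necessary} fails at some $t_0\in(\delta,T^*)$.

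Now let $\mu\in\g$, and let $g^\varepsilon$ be the cubic with initial data \eqref{eq:initial} and momentum $\varepsilon^3\mu$. By continuous dependence, for small $\varepsilon>0$ it is defined on $[0,t_0]$ and also violates \eqref{eq:necessary} at $t_0$. So it is not a global minimizer. The rescaled curve $t\mapsto g^\varepsilon(t/\varepsilon)$ is a cubic on $[0,\varepsilon t_0]$ with momentum $\mu$. It is not a global minimizer either, because rescaling time multiplies $J$ by a constant.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:converse} together answer the question of the Introduction. Let $s_{\mathrm{cut}}(\mu)\in(0,\infty]$ be the supremum of the $s$ for which $\gamma_\mu|_{[0,s]}$ minimizes length.

\begin{corollary}
For $V\equiv0$, let $T_{\mathrm{opt}}(\mu)$ be the infimum of the $T>0$ for which some cubic on $[0,T]$ with momentum $\mu$ is not a global minimizer. Then, for every $\mu\in\g$,
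\[
T_{\mathrm{opt}}(\mu)=
\begin{cases}
\big(12\,s_{\mathrm{cut}}(\mu)\big)^{1/3}&\text{if the metric is bi-invariant},\\
0&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\section{Reduction of sufficient conditions to a scalar equation}

We return to an arbitrary smooth potential and a left-invariant metric. Let $g:[0,T]\to G$ be a modified cubic. In view of Theorem \ref{thm:converse}, a hypothesis beyond the momentum is needed. In this section we assume that there is a continuous function $\theta:[0,T]\to(0,\infty)$ such that
\begin{equation}\label{eq:theta}
B_t(\eta)\ge\theta(t)|\eta|^2\qquad\text{for all }\eta\in\g,\ t\in[0,T].
\end{equation}
This is an algebraic condition on $\xi(t)$ and $\xi^{(1)}(t)$. We set
\[
P=\frac p\theta,\qquad L=\int_0^TP\,dt .
\]
For a bi-invariant metric, \eqref{eq:theta} always holds with $\theta\equiv1$, and then $L=T^3/12$ as before. Since $|y|=|w|$, Proposition \ref{prop:identity} gives
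\begin{equation}\label{eq:firstorder}
2\big(J[h]-J[g]\big)\ge\int_0^T\Big(\frac{|w|^2}{P}+2(\mu,w)+2V(h)-2V(g)\Big)dt\qquad\text{for all }h\in\Omega_g .
\end{equation}
The right-hand side is a first-order functional of the loop $k$, so it can be studied by Sturm's theory.

\begin{definition}
A pair $(m,\lambda)$ of continuous real functions on $[0,T]$, with $m\ge0$, \textit{passes the Sturm test} if the solution of
\begin{equation}\label{eq:sturm}
\dot\rho=P\sigma,\qquad \dot\sigma=-\Big(\frac14Pm^2+\lambda\Big)\rho,\qquad \rho(0)=0,\quad\sigma(0)=1,
\end{equation}
satisfies $\rho>0$ on $(0,T]$.
\end{definition}

\begin{lemma}\label{lem:explicit}
With $\lambda^+=\max(\lambda,0)$, the pair $(m,\lambda)$ passes the Sturm test whenever
\[
\Big(\frac{L\max m}{2\pi}\Big)^2+\frac L4\int_0^T\lambda^+dt<1 .
\]
\end{lemma}

\begin{proof}
The function $\rho$ is positive for small $t>0$. Suppose that $\rho(t_0)=0$ for some $t_0\in(0,T]$. Integrating the derivative of $\rho\sigma$ gives
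\[
0<E:=\int_0^{t_0}P\sigma^2dt=\int_0^{t_0}\Big(\frac14Pm^2+\lambda\Big)\rho^2dt .
\]
Replace $\rho$ by zero after $t_0$, and regard it as a function of $s=\int_0^tP\in[0,L]$. It vanishes at both ends, and $\int_0^L(d\rho/ds)^2ds=E$. Wirtinger's inequality gives $\int P\rho^2dt\le L^2E/\pi^2$. Also $2|\rho|\le\int_0^L|d\rho/ds|\,ds$, so $\rho^2\le LE/4$. With the hypothesis, these bounds give $E<E$, a contradiction.
\end{proof}

The next lemma is Legendre's completion of the square, with an additional skew-symmetric term.

\begin{lemma}\label{lem:legendre}
Suppose that $(m,\lambda)$ passes the Sturm test. Let $S(t)$ be a continuous family of skew-symmetric operators on a Euclidean space, with $|S(t)|_{\op}\le m(t)$. Then there is $\delta>0$ such that
\[
\int_0^T\Big(\frac{|\dot z|^2}{P}+(Sz,\dot z)-\lambda|z|^2\Big)dt\ \ge\ \delta\int_0^T\frac{|\dot z|^2}{P}\,dt
\]
for every $H^2$ curve $z$ in that space with $z=\dot z=0$ at $0$ and $T$.
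\end{lemma}

\begin{proof}
The integrals are finite, as in Proposition \ref{prop:identity}. Solve \eqref{eq:sturm} with $P$ replaced by $\tilde P=P/(1-\delta)$ and with $\rho(0)=\delta$. By continuous dependence, there is $t_1>0$ such that, for all small $\delta>0$, we have $\sigma>0$ on $[0,t_1]$ and $\rho>0$ on $[t_1,T]$. Then $\rho>0$ on all of $[0,T]$. The function $\kappa=\sigma/\rho$ satisfies $\dot\kappa=-\frac14\tilde Pm^2-\lambda-\tilde P\kappa^2$. Using $(Sz,z)=0$, we get
\[
\frac{|\dot z|^2}{\tilde P}+(Sz,\dot z)-\lambda|z|^2-\frac{d}{dt}\big(\kappa|z|^2\big)
=\frac1{\tilde P}\Big|\dot z+\frac{\tilde P}{2}Sz-\tilde P\kappa z\Big|^2+\frac{\tilde P}{4}\big(m^2|z|^2-|Sz|^2\big).
\]
The right-hand side is non-negative, and the claim follows by integration.
\end{proof}

\begin{theorem}\label{thm:local}
Let $g$ be a modified cubic satisfying \eqref{eq:theta}, and let $\lambda$ be a continuous function such that
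\[
\frac{d^2}{d\tau^2}\Big|_{\tau=0}V\big(\Exp(\tau\zeta)g(t)\big)\ge-\lambda(t)|\zeta|^2\qquad\text{for all }\zeta\in\g,\ t\in[0,T].
\]
If $(|\ad_\mu|_{\op},\lambda)$ passes the Sturm test, then $g$ is a strict local minimizer in the $C^0$ topology of $\Omega_g$, and its index form is positive definite. In particular, $g$ has no biconjugate points and $\det A(t)\ne0$ on $(0,T]$.
\end{theorem}

\begin{proof}
A curve $h\in\Omega_g$ which is uniformly close to $g$ has the form $h=\Exp(\zeta)g$, where $\zeta$ is an $H^2$ curve in $\g$ with $\zeta=\dot\zeta=0$ at both ends and $\varepsilon=\max|\zeta|$ is small. The formula for the derivative of $\Exp$, Taylor's theorem and \eqref{eq:mudot} give
\[
w=\dot\zeta-\tfrac12[\zeta,\dot\zeta]+O(|\zeta|^2|\dot\zeta|),\qquad
V(h)-V(g)\ge(\dot\mu,\zeta)-\tfrac12\lambda|\zeta|^2-O(|\zeta|^3).
\]
Insert these in \eqref{eq:firstorder}. The terms $(\mu,\dot\zeta)+(\dot\mu,\zeta)$ integrate to zero, and $(\mu,[\zeta,\dot\zeta])=(\ad_\mu\zeta,\dot\zeta)$. With $E=\int_0^T|\dot\zeta|^2/P\,dt$, we have $\varepsilon^2\le(\int_0^T|\dot\zeta|\,dt)^2\le LE$. So the error terms have integral at most $C\varepsilon E$, with $C$ independent of $\zeta$. By Lemma \ref{lem:legendre} with $S=-\ad_\mu$,
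\[
2\big(J[h]-J[g]\big)\ge\int_0^T\Big(\frac{|\dot\zeta|^2}{P}-(\ad_\mu\zeta,\dot\zeta)-\lambda|\zeta|^2\Big)dt-C\varepsilon E\ \ge\ (\delta-C\varepsilon)E .
\]
This proves strict local minimality. For an arbitrary field $\zeta g\in T_g\Omega_g$, apply the inequality to $\tau\zeta$, divide by $\tau^2$ and let $\tau\to0$. The result is $I(\zeta g,\zeta g)\ge\delta E$.
\end{proof}

For cubics of a bi-invariant metric, this gives the best possible bound in terms of the momentum.

\begin{corollary}\label{cor:conj}
Suppose that the metric is bi-invariant and $V\equiv0$. If $T^3|\ad_\mu|_{\op}<24\pi$, then no cubic on $[0,T]$ with momentum $\mu$ has biconjugate points. If $T^3|\ad_\mu|_{\op}=24\pi$, then $0$ and $T$ are biconjugate along $g_\mu$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:local} and Lemma \ref{lem:explicit} with $\lambda=0$. For the second, let $m=|\ad_\mu|_{\op}=2\pi/L$, and choose $\eta\ne0$ with $\ad_\mu^2\eta=-m^2\eta$. The curves $\Exp(\tau\eta)\,g_\mu\Exp(-\tau\eta)$ are cubics, so their variation field $\zeta g_\mu$ is a bi-Jacobi field. Here $\zeta(t)=\eta-e^{s(t)\ad_\mu}\eta$. At both ends $\zeta=0$ because $mL=2\pi$, and $\dot\zeta=0$ because $p=0$. Finally, $\zeta(T/2)=2\eta\neq0$.
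\end{proof}

We also obtain an unbounded set of initial data on which shooting is injective, regular and optimal. Let $\mathcal D=\{\zeta\in\g: s_{\mathrm{cut}}(\zeta)>1\}$ be the open domain bounded by the tangent cut locus.

\begin{corollary}
Suppose that the metric is bi-invariant and $V\equiv0$, and fix any $g(0)$ and $\dot g(0)$. The map $(\dot\xi(0),\mu)\mapsto(g(T),\dot g(T))$ is a diffeomorphism from $\g\times\frac{12}{T^3}\mathcal D$ onto an open subset of $TG$. Each of the corresponding cubics is the only global minimizer for its boundary data.
\end{corollary}

\begin{proof}
Cubics exist for all time, since $|\ddot\xi|=|\mu|$ is constant. If $L\mu\in\mathcal D$, then $\gamma_\mu|_{[0,L]}$ is the only minimizing geodesic between its endpoints. Theorem \ref{thm:main} gives the last claim, and with it the injectivity of the map. This geodesic also has no conjugate points, which means that $L|\ad_\mu|_{\op}<2\pi$. A non-zero vector in the kernel of the differential would make $0$ and $T$ biconjugate, contrary to Corollary \ref{cor:conj}.
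\end{proof}

To pass from local to global optimality in the presence of obstacles, we replace the exponential chart by a matrix embedding. Every compact Lie group is isomorphic to a closed subgroup of some $\U(N)$. Suppose that $G\subset\U(N)$, and that the bi-invariant metric is induced by the inner product $(Y,Z)=\frac12\operatorname{Re}\tr(Y^*Z)$ on complex matrices. By \eqref{eq:mudot}, Taylor's theorem and compactness, there are continuous functions $\lambda$ such that
\begin{equation}\label{eq:support}
V(kg(t))\ge V(g(t))+(\dot\mu(t),k-e)-\tfrac12\lambda(t)|k-e|^2\qquad\text{for all }k\in G,\ t\in[0,T].
\end{equation}
We write $|\mu|_{\op}$ for the norm of the matrix $\mu$ as an operator on $\mathbb C^N$.

\begin{theorem}\label{thm:global}
In this setting, let $g$ be a modified cubic satisfying \eqref{eq:theta} and \eqref{eq:support}. If $(2|\mu|_{\op},\lambda)$ passes the Sturm test, then $g$ is the only global minimizer in $\Omega_g$. In particular, this is so if
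\begin{equation}\label{eq:certificate}
\Big(\frac L\pi\max_{[0,T]}|\mu|_{\op}\Big)^2+\frac L4\int_0^T\lambda^+dt<1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $h\in\Omega_g$ and $z=k-e$. Then $w=k^*\dot z=\dot z+z^*\dot z$, so
\[
|w|=|\dot z|,\qquad (\mu,w)=(\mu,\dot z)+(z\mu,\dot z).
\]
Insert these identities and \eqref{eq:support} in \eqref{eq:firstorder}. The terms $(\mu,\dot z)+(\dot\mu,z)$ integrate to zero, and what remains is
\[
2\big(J[h]-J[g]\big)\ge\int_0^T\Big(\frac{|\dot z|^2}{P}+(2z\mu,\dot z)-\lambda|z|^2\Big)dt .
\]
Since $\mu^*=-\mu$, the operator $Sz=2z\mu$ is skew-symmetric, and its norm is at most $2|\mu|_{\op}$. By Lemma \ref{lem:legendre}, the integral is positive unless $z\equiv0$. The last claim follows from Lemma \ref{lem:explicit}.
\end{proof}

\subsection{The rigid body with point obstacles}

Let $G=\SO(3)$, and identify $\g$ with $\R^3$ so that the bracket is the cross product. Then $(\cdot,\cdot)$ is the dot product, $|\mu|_{\op}=|\mu|$, and $d$ is the rotation angle. A rigid body has the metric $\langle\eta,\zeta\rangle=\eta\cdot\mathbb J\zeta$, where the inertia tensor $\mathbb J$ has eigenvalues $0<j_1\le j_2\le j_3$. If they are all equal, we normalize $\mathbb J$ to be the identity. One has $\mathbb J\nab_\eta\eta=\eta\times\mathbb J\eta$. Writing $u=\xi^{(1)}$, so that $\mathbb Ju$ is the applied torque, \eqref{eq:mu} becomes
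\[
\Ad_{g^{-1}}\mu=(\mathbb J\xi)\times u+\mathbb J(u\times\xi)-\mathbb J\dot u .
\]
Given orientations $g_1,\dots,g_M$ to be avoided, we take
\[
V(g)=\sum_{i=1}^Mf_i\big(|g-g_i|^2\big),\qquad |g-g_i|^2=2-2\cos d(g,g_i),
\]
where each $f_i:[0,4]\to[0,\infty)$ is smooth and convex. Examples are $\alpha/(1+\beta x)$ and $\alpha e^{-\beta x}$ with $\alpha,\beta>0$. As in \citet{GCsuff}, the potential depends on the bi-invariant distance, while the acceleration is measured in the left-invariant metric. The following condition involves only quantities evaluated along the candidate curve.

\begin{corollary}\label{cor:rigid}
Let $g$ be a modified cubic such that $\theta:=j_1-(j_3-j_1)|pu-\dot p\,\xi|$ is positive on $[0,T]$, and let $L=\int_0^Tp/\theta\,dt$. If
\[
\Big(\frac L\pi\max_{[0,T]}|\mu|\Big)^2+\frac L2\sum_{i=1}^M\int_0^T\big|f_i'\big(|g-g_i|^2\big)\big|\,dt<1,
\]
then $g$ is the only global minimizer in $\Omega_g$.
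\end{corollary}

\begin{proof}
Subtracting $\frac12(j_1+j_3)$ times the identity from $\mathbb J$ does not change $\eta\times\mathbb J\eta$. Hence $|\eta\times\mathbb J\eta|\le\frac12(j_3-j_1)|\eta|^2$, and \eqref{eq:theta} holds with the stated $\theta$.

To verify \eqref{eq:support}, fix $t$ and write $g_ig^{-1}=Y_i+Z_i$, with $Y_i$ skew-symmetric and $Z_i$ symmetric. Then $|Z_i|_{\op}\le1$. For $k\in G$, the matrix $z=k-e$ satisfies $z+z^*=-z^*z$. Therefore
\[
|kg-g_i|^2-|g-g_i|^2=-2(g_ig^{-1},z)=-2(Y_i,z)+(zZ_i,z).
\]
Evaluate $f_i'$ at $|g-g_i|^2$. By \eqref{eq:mudot}, $\dot\mu=-2\sum_if_i'Y_i$. Convexity of the $f_i$ now gives
\[
V(kg)-V(g)\ge(\dot\mu,z)-\sum_i|f_i'|\,|z|^2 .
\]
So \eqref{eq:support} holds with $\lambda=2\sum_i|f_i'|$, and the hypothesis is \eqref{eq:certificate}.
\end{proof}

For a spherical body, $\theta\equiv1$ and $|\mu|=|\ddot\xi|$, so the condition reads
\[
\Big(\frac{T^3}{12\pi}\max_{[0,T]}|\ddot\xi|\Big)^2+\frac{T^3}{24}\sum_{i=1}^M\int_0^T\big|f_i'\big(|g-g_i|^2\big)\big|\,dt<1 .
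\]
It places no bound on the angular velocity or acceleration, and it covers competitors in both homotopy classes. By Theorem \ref{thm:main}, the constant $12\pi$ cannot be increased. We do not claim that the coefficient of the obstacle term is optimal.

\end{document}
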